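# WHEN THE TRIANGLE INEQUALITY IS ENOUGH: A SHORT PROOF OF THE OFF-GAUSSIAN ORDER-SPECTRUM BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nested polynomial probes measure how much of a target becomes predictable with each additional degree. For Gaussian representations, their population increments equal the Hermite energies of the regression function. For other representations, the main theorem of Anonymous (2026) bounds the discrepancy by a Gram deviation and a truncation residual. Its proof computes the increment exactly through a Schur complement. We show that this computation is unnecessary. The increment is a difference of two squared approximation errors: the triangle inequality controls one, and a single trial polynomial controls the other. This gives the full bound, with the same constants, in a few lines. The argument inverts no matrix, so it also covers singular Gram matrices and deviations of any size.

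## 1 INTRODUCTION

Probes study a learned representation by predicting a target from its activations (Alain & Bengio, 2017). Polynomial probes arrange such predictors by degree (Lee & Kondor, 2026), which raises the question of what the gain from one more degree measures.

Anonymous (2026) answer this question with the *order spectrum*, the sequence of normalized Hermite-degree energies of the regression function. Their main theorem, Proposition 2, bounds the gap between a probe increment and the corresponding energy when the representation is not Gaussian. Their proof, the only earlier one we know of, orthogonalizes the top-degree features against the lower degrees under the law of the representation. It then solves the least-squares problems and estimates a quadratic form in an inverse Schur complement.

Our proof instead treats the two probes separately. The error of the lower-degree probe is compared directly with a Gaussian approximation error whose value is known. The error of the higher-degree probe needs no analysis: it is at most the truncation residual, whose square already appears in the bound.

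Section 2 expresses increments through approximation errors, and Section 3 states the bound and compares the two arguments. Section 4 gives an example attaining equality. Sections 5 and 6 cover earlier work and scope. Complete proofs are in Appendices A and B.

## 2 Probe Increments as Approximation Errors

This section fixes the setting, which is that of Anonymous (2026), and records the one identity we need.

**Preliminaries:** Let $Z\in\mathbb R^d$ have law $\mu$, and let $Y$ be a real target with mean zero and variance $0<\sigma^2<\infty$. Write $\gamma=\mathcal N(0,I_d)$, and abbreviate $\|\cdot\|_{L^2(\nu)}$ to $\|\cdot\|_\nu$. Fix a measurable function $f$ on $\mathbb R^d$, square-integrable under both $\mu$ and $\gamma$, with $f(Z)=\mathbb E[Y\mid Z]$ almost surely.

Let $V_j$ be the space of polynomials of total degree at most $j$. Throughout, $k\ge1$ is an integer with $\mathbb E\|Z\|_2^{2k}<\infty$, so that $V_k\subset L^2(\mu)$. The population probe scores for $j\le k$ and the degree-$k$ increment are

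$$R^2_{\le j}=1-\frac1{\sigma^2}\inf_{q\in V_j}\mathbb E\big[(Y-q(Z))^2\big],\qquad \Delta_k=R^2_{\le k}-R^2_{\le k-1}.$$

The probabilists' Hermite polynomials of total degree $j$ span a space $H_j$, and $V_j=H_0\oplus\dots\oplus H_j$ is an orthogonal sum in $L^2(\gamma)$. Let the polynomial $f_j$ be the $L^2(\gamma)$-projection of $f$ onto $H_j$. The Hermite truncation, degree energy, and truncation residual are

$$p=f_0+\dots+f_k,\qquad s_k=\frac{\|f_k\|_\gamma^2}{\sigma^2},\qquad \tau_k=\frac{\|f-p\|_\mu}{\sigma}.$$

Dividing $Y$ and $f$ by $\sigma$ leaves the scores, $s_k$, and $\tau_k$ unchanged. We therefore take $\sigma=1$ from now on.

**Definition 1** (Approximation error)**.** *For $0\le j\le k$, the degree-$j$ approximation error is*

$$e_j=\inf_{q\in V_j}\|f-q\|_\mu.$$

Since $\mathbb E[Y-f(Z)\mid Z]=0$, every $q\in L^2(\mu)$ satisfies

$$\mathbb E\big[(Y-q(Z))^2\big]=\mathbb E\big[(Y-f(Z))^2\big]+\|f-q\|_\mu^2.$$

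The first term on the right cancels between the two scores, leaving

$$\Delta_k=e_{k-1}^2-e_k^2. \tag{1}$$

The classical Gaussian identity follows directly (Appendix A).

**Proposition 1.** *If $\mu=\gamma$, then $\Delta_k=s_k$. In particular, the best affine probe has score $R^2_{\le1}=s_1$.*

## 3 Bounding the Off-Gaussian Increment

Let the vector $\Phi_{\le k}$ list the $\gamma$-orthonormal Hermite basis of $V_k$, including the constant. Its Gram matrix under $\mu$ and the Gram deviation are

$$G_k=\mathbb E_\mu\big[\Phi_{\le k}\Phi_{\le k}^{\mathsf T}\big],\qquad \rho_k=\|G_k-I\|_{\mathrm{op}}.$$

**Proposition 2.** *In the setting of Section 2, every $\rho\ge\rho_k$ satisfies*

$$|\Delta_k-s_k|\le\rho s_k+2\tau_k\sqrt{(1+\rho)s_k}+\tau_k^2. \tag{2}$$

*In particular, $|\Delta_k-s_k|\le\rho s_k$ whenever $f\in V_k$.*

For $\rho<1$, this is Proposition 2 of Anonymous (2026). Their Appendix B extends it to $\rho\ge1$ when $G_k$ is positive definite. The statement above contains both cases and drops positive definiteness.

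The proof, given in Appendix B, substitutes two estimates into equation 1. With $x_+=\max(x,0)$, they are

$$\sqrt{(1-\rho)_+s_k}-\tau_k\;\le\;e_{k-1}\;\le\;\sqrt{(1+\rho)s_k}+\tau_k,\qquad 0\le e_k\le\tau_k.$$

The first holds because $p$ lies at Gaussian distance $\sqrt{s_k}$ from $V_{k-1}$. Replacing $\gamma$ by $\mu$ changes the squared distance by at most $\rho s_k$, and replacing $p$ by $f$ changes the distance by at most $\tau_k$. The second holds because $p$ is an admissible degree-$k$ probe.

By comparison, the original proof must:

1. form a Schur complement $S$ of $G_k$ and bound its eigenvalues;
2. construct residualized features $\Psi$ and verify three moment identities;
3. solve the least-squares problems to obtain $\Delta_k=r^{\mathsf T}S^{-1}r$, where $r=\mathbb E[Y\Psi]$;
4. split $r$ into a polynomial part and a remainder, and prove a Bessel-type inequality for the remainder;
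5. estimate the cross term using $S^{1/2}$ and $S^{-1/2}$.

Even in coordinate-free notation, that argument analyzes the projection of $f$ onto the $\mu$-orthogonal complement of $V_{k-1}$ in $V_k$. Ours never uses this subspace. It keeps only the minimization behind the eigenvalue bounds in step 1, and applies it directly to the probe error.

Because we use nothing about the higher-degree probe beyond $0\le e_k\le\tau_k$, equation 2 also holds when $R^2_{\le k}$ is replaced by the optimal score of any class $\mathcal F\subset L^2(\mu)$ containing $p$. The class need not be linear or finite-dimensional.

## 4 Attaining the Bound

Although the estimate of $e_k$ is coarse, equation 2 can hold with equality. Take $d=k=1$, $0<\rho<1$, and $0<t<1$. Put $w=\sqrt{1+\rho}$, let $Y$ be uniform on $\{-1,1\}$, and set

$$Z=wY,\qquad f(z)=t\,\frac zw+(1-t)\,\frac{z^3-3z}{w^3-3w}.$$

Then $f(Z)=Y$, $\Delta_1=1$, and $G_1=\operatorname{diag}(1,1+\rho)$, so $\rho_1=\rho$. Since $z^3-3z\in H_3$, we have $p(z)=tz/w$, $s_1=t^2/(1+\rho)$, and $\tau_1=1-t$. The right side of equation 2 is therefore

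$$\frac{\rho t^2}{1+\rho}+2t(1-t)+(1-t)^2=1-\frac{t^2}{1+\rho}=\Delta_1-s_1.$$

All three terms are positive, so none of their coefficients can be reduced while the other two are held fixed.

## 5 Related Work

The order spectrum, the bound in equation 2, and the comparison of $f$ with its Hermite truncation are due to Anonymous (2026). They bound their Schur complement by minimizing a Gram form over lower-degree coefficients, which is the classical variational description of a Schur complement (Anderson, 1971). Our infimum over $V_{k-1}$ descends from that step. Reading a Gram deviation as a comparison of two norms is standard in least-squares approximation (Cohen et al., 2013).

Related ideas appear in sensitivity analysis, where polynomial-chaos variance decompositions are long established (Sudret, 2008). Hart & Gremaud (2018, Proposition 1) express total Sobol' indices as squared relative approximation errors, and Williamson et al. (2020) define variable importance as a difference of optimal predictive scores. Equation 1 is an instance of this familiar viewpoint. Panin (2019, Corollary 1) shows that a surrogate with relative error $\mathcal E$ changes a Sobol' index $s$ by at most $2\mathcal E\sqrt s+\mathcal E^2$. This has the shape of equation 2 at $\rho=0$, but concerns a single fixed input law. Zabolotnii (2026) studies a different effect of non-Gaussian inputs, namely the error of an estimator that treats Hermite features as orthogonal.

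None of these results is invoked in our proofs. Our contribution is the observation that separate elementary bounds on the two errors in equation 1 already give equation 2 with its exact constants.

## 6 Conclusion

The off-Gaussian order-spectrum bound follows from a norm comparison, the triangle inequality, and one trial polynomial. The argument needs neither a formula for the optimal probes nor an invertible Gram matrix. Like the original theorem, it concerns population scores and a specified function $f$. When $\mu$ does not determine $f$ almost everywhere under $\gamma$, both $s_k$ and $\tau_k$ can depend on that specification, as varying $t$ in Section 4 shows.

## A Proof of Proposition 1

*Proof.* When $\mu=\gamma$, the closest point to $f$ in $V_j$ is $f_0+\dots+f_j$. By Pythagoras, $e_j^2=\|f\|_\gamma^2-\sum_{i\le j}\|f_i\|_\gamma^2$, so equation 1 gives $\Delta_k=s_k$. The best constant predictor is $\mathbb EY$, so $R^2_{\le0}=0$ and $R^2_{\le1}=\Delta_1=s_1$. □

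## B Proof of Proposition 2

*Proof.* Each $u\in V_k$ has the form $c^{\mathsf T}\Phi_{\le k}$, with $\|u\|_\gamma^2=c^{\mathsf T}c$ and $\|u\|_\mu^2=c^{\mathsf T}G_kc$. Hence

$$(1-\rho)_+\|u\|_\gamma^2\le\|u\|_\mu^2\le(1+\rho)\|u\|_\gamma^2.$$

Apply this to $u=p-q$ with $q\in V_{k-1}$. Since $\|f-p\|_\mu=\tau_k$, the triangle inequality gives

$$\sqrt{(1-\rho)_+}\,\|p-q\|_\gamma-\tau_k\;\le\;\|f-q\|_\mu\;\le\;\sqrt{1+\rho}\,\|p-q\|_\gamma+\tau_k.$$

Because $p-f_k$ lies in $V_{k-1}$ and $f_k$ is $\gamma$-orthogonal to $V_{k-1}$, the minimum of $\|p-q\|_\gamma$ is $\|f_k\|_\gamma=\sqrt{s_k}$. Taking infima over $q$ therefore yields

$$a-\tau_k\le e_{k-1}\le b+\tau_k,\qquad\text{where}\quad a=\sqrt{(1-\rho)_+s_k},\quad b=\sqrt{(1+\rho)s_k}.$$

In particular, $e_{k-1}^2\ge2ae_{k-1}-a^2\ge a^2-2a\tau_k$. Also $0\le e_k\le\tau_k$, since $p\in V_k$. Substituting into $\Delta_k=e_{k-1}^2-e_k^2$, and using $a^2\ge(1-\rho)s_k$ and $a\le b$, we obtain

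$$\begin{aligned}
\Delta_k&\le(b+\tau_k)^2=s_k+\big(\rho s_k+2b\tau_k+\tau_k^2\big),\\
\Delta_k&\ge a^2-2a\tau_k-\tau_k^2\ge s_k-\big(\rho s_k+2b\tau_k+\tau_k^2\big).
\end{aligned}$$

This is equation 2. If $f\in V_k$, then $p=f$ and $\tau_k=0$, which gives the final assertion. □
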